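\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\E}{{\bf E}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}

\title{{\bf A lifting theorem for qubit-limited query algorithms,\\
and a limit on quantum Johnson-Lindenstrauss compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen's quantum Johnson-Lindenstrauss transform compresses any one of $m$ known
pure states to a classical block name and roughly $\log\log m$ qubits, while
approximately preserving all inner products. This suggests that quantum query
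algorithms might be able to trade most of their qubits for classical memory.
We show that, on the contrary, every quantum query speedup can be encoded so
that it disappears below a prescribed number of qubits.

We give an explicit gadget with parameters $w$, $\ell$ and $\epsilon$ that
encodes a table $z$ of $K$ words in an oracle $X$ with $O(\ell)$-bit queries.
A superposition query to $z$ can be implemented exactly with $(w+O(1))\ell$
additional qubits and $\poly(w/\epsilon)$ queries to $X$. Now consider an
algorithm with at most $(1-2\epsilon)w\ell$ qubits, arbitrary intermediate
measurements and unlimited classical memory, which makes $T$ quantum queries
to a random encoding of $z$. We prove that it can be simulated, with error
$2^{-\Omega(\epsilon\ell)}$, by $32T+1$ classical queries to $z$ in
expectation. This holds for every $z$, provided that $K$, $T$ and the number
of nodes of the gadget are at most $2^{c\epsilon^2\ell}$ for an absolute
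constant $c>0$. The simulation is efficient in queries, but not in time.

Thus randomised query lower bounds for arbitrary functions lift to
qubit-limited quantum algorithms with only a constant factor loss. In the same
range of parameters, we obtain a hash function that carries
information-theoretic security proofs from the classical random oracle model
over to qubit-limited quantum adversaries.
\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss lemma~\cite{JL} says that the geometry of $m$
Euclidean vectors fits, up to a small error, into $O(\log m)$ dimensions.
Sen~\cite{Sen} turned it into an efficient operation on quantum states. One
applies a unitary from a design, splits the coordinates into blocks, and
measures the name of a block. For $m$ known states in dimension $d$, blocks of
dimension $O(\delta^{-2}\log(md))$ preserve all inner products to within
$\delta$. What remains is a classical string and a very small quantum
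register. Sen observed that the block name cannot be controlled, and asked
where the transform can be used in spite of this.

Quantum query algorithms look like an ideal candidate. At any moment, an
algorithm querying an $N$-bit input is in one of $2^N$ known pure states.
What it can still achieve is determined by the Gram matrix of these
states~\cite{BSS}. If the algorithm has $\poly(N)$ qubits, the transform
preserves every entry of this matrix to within $1/\poly(N)$ using only
$O(\log N)$ qubits and a block name. An uncontrollable block name seems
harmless here, since later operations may depend on it. So we ask how far the
qubits of a query algorithm can be replaced by classical memory, using this
transform or any other method.

In this paper, we answer the question with a simulation theorem. We construct
an explicit gadget $g$, which evaluates a graph of width $w$ whose nodes carry
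$\ell$-bit labels. It maps an oracle $X$ of $N=2^{O(\ell)}$ bits to a table
$z=g(X)$ of $K$ words. One entry of $z$ can be read classically with
$n=O(w^2/\epsilon)$ queries to $X$. Suppose that $K$, $n$ and the number $T$
of queries are at most $2^{c\epsilon^2\ell}$. Then quantum access to $z$ has a
threshold at about $w\ell$ qubits.
\begin{itemize}
\item
With $(w+O(1))\ell$ qubits to spare, an algorithm can query $z$ in
superposition, at a cost of at most $n^2$ queries to $X$
(Proposition~\ref{prop:upper}).
\item
With at most $(1-2\epsilon)w\ell$ qubits, whatever an algorithm does using $T$
quantum queries to a random encoding $X$ can be reproduced, up to an
exponentially small error, using $32T+1$ expected classical queries to $z$
(Theorem~\ref{thm:lift}).
\end{itemize}
In the second statement classical memory is free, and so is all computation
between queries. The statement does not refer to any particular problem. It
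covers decision, search and sampling problems, and its proof extends to
interactive games with classical messages. Since the simulation loses only a
constant factor, it removes polynomial speedups such as Grover's as well as
exponential ones such as Simon's. In particular, there are query problems for
which the Johnson-Lindenstrauss transform compresses every intermediate state
to $O(\ell)$ qubits, and yet no efficient algorithm saves even one percent of
the $w\ell$ qubits.

The simulator is simple. It samples all the internal labels of the gadget by
itself and runs the quantum algorithm on paper. For every entry $z_i$ it also
keeps a \emph{shadow run}, in which the labels leading to $z_i$ have been
resampled. All runs are made to follow the same measurement outcomes. The
simulator queries $z_i$ when these outcomes become noticeably more or less
likely in the $i$th shadow run than in the main run. A degree argument shows
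that this happens to only $O(T)$ entries. Until it happens, the classical
memory holds almost no information about the labels leading to $z_i$, and a
pebbling argument shows that the qubits alone are too few to reach $z_i$. The
shadow runs must also be simulated without knowing $z$. This needs no further
runs, because the existing ones serve as shadows for one another.

Our results have three limitations. They are statements about oracles. The
simulator takes exponential time, so it transfers query lower bounds but not
computational reductions. Finally, the lower bound $\Omega(R(f))$ that we get
for a composed function $f\circ g$ differs from the classical upper bound
$nR(f)$ by the size $n$ of the gadget.

\paragraph{Related work:}
Quantum time-space tradeoffs were first proved for problems with many
outputs~\cite{KSW,HM}. Hao, Huang and Liu~\cite{HHL} showed that optimal query
complexity can need large workspace even when the output is short. Gao, Ji and
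Xie~\cite{GJX} gave a total function with quantum query complexity $\Theta(M)$
and randomised query complexity $\Theta(M^{21/20})$, whose quantum advantage
is lost in small space. Their small-space bound even exceeds the randomised
complexity, which is possible only if classical memory is charged for.
Tradeoffs for collision finding and element distinctness appear
in~\cite{MZ,Coll}. All these are polynomial gaps for specific problems,
whereas Theorem~\ref{thm:lift} applies to every problem on $z$ and leaves
classical memory free. Exponential gaps are known when the input consists of
copies of a quantum state~\cite{CCHL,Hier}, and, relative to a unitary oracle,
for the space needed to remove intermediate measurements~\cite{Zhandry}.
Harrow, Montanaro and Short~\cite{HMS} proved limits on dimension reduction by
a single quantum channel.

The form of our theorem follows the lifting theorems of communication
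complexity~\cite{GPW}. Oracle gadgets that force large quantum \emph{depth}
were given in~\cite{CCL,CM,ACC}. Our last application is the analogue for
width of the proof of quantum depth of Arora et al.~\cite{ACC}, which also
builds on the protocol of Yamakawa and Zhandry~\cite{YZ}. Interactive tests of
quantum memory under cryptographic assumptions appear in~\cite{FWZ,HMOY}.

We borrow several tools. Labelling a graph by an oracle in order to force
large memory is a classical idea~\cite{DNW,DKW}; reversible pebbling attacks
on such functions are studied in~\cite{BHL}. Our upper bound uses Gidney's
measurement-based uncomputation~\cite{Gidney,KSS}. Our lower bound uses the
hybrid argument of~\cite{BBBV}, a variant of the measure-and-reprogram
technique~\cite{DFM}, and the standard step of removing $S$ qubits of memory
at the price of a factor $2^S$, as in~\cite{KSW}.

\section{Preliminaries}
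\label{sec:prelim}
Let $\Sigma:=\{0,1\}^\ell$ and $L:=2^\ell$. The norm of a vector is its
$\ell_2$-norm, and $\norm{\cdot}_F$ is the Frobenius norm of a matrix. An
oracle $X$ maps addresses to words in $\Sigma$. A query is the unitary
$O:\ket{a}\ket{b}\mapsto\ket{a}\ket{b\oplus X(a)}$ on an address register and
an answer register.

\subsection{Algorithms with a limited number of qubits}
\begin{definition}[{\bf $(S,T)$-algorithm}]
An $(S,T)$-algorithm, $T\geq1$, acts on $S$ qubits, which include the address
and answer registers. It starts in $\ket{0}$ and performs $T+1$ measurements,
with one query between consecutive measurements. A \emph{transcript} is a
sequence of outcomes. After transcript $\sigma$, the next measurement has
finitely many Kraus operators $M_{\sigma j}$, with
$\sum_j M_{\sigma j}^\dagger M_{\sigma j}=I$. The output is a function of the
final transcript.
\end{definition}
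Any quantum operation with finitely many classical outcomes can be refined to
one with a single Kraus operator per outcome. The model therefore includes
unlimited classical memory, superposition read access to that memory, resets
of qubits, and any number of temporary ancillas between queries. Only the
qubits held at the moment of a query are counted.

For a transcript $\tau$, let $|\tau|$ be its length and $\tau_{\leq s}$ its
prefix of length $s$. We write $\sigma\preceq\tau$ if $\sigma$ is a nonempty
prefix of $\tau$, possibly equal to $\tau$. Define unnormalised states by
\[
\phi_{j}:=M_{j}\ket{0},\qquad \phi_{\sigma j}:=M_{\sigma j}\,O\,\phi_\sigma .
\]
If $|\tau|=t\leq T$, then $\phi_\tau$ is the state just before the $t$th
query. The probability of $\tau$ is $\norm{\phi_\tau}^2$. In particular,
\begin{equation}
\label{eq:consistent}
\norm{\phi_\sigma}^2=\sum_{\tau\succeq\sigma,\ |\tau|=T+1}\norm{\phi_\tau}^2 .
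\end{equation}

\subsection{The gadget}
We need bounded degree expanders of every size. They can be obtained by
merging vertices in the graphs of Gabber and Galil~\cite{GG}; see
also~\cite{HLW}.
\begin{fact}
\label{fact:expander}
There are absolute constants $\Delta\geq1$ and $0<\gamma\leq1$ with the
following property. For every $w\geq2$ one can construct, in time $\poly(w)$,
a simple graph $G_w$ on $\mathbb{Z}_w$ of maximum degree at most $\Delta$ in
which every vertex set $U$ has at least $\gamma|U|(w-|U|)/w$ edges to its
complement.
\end{fact}

Fix $0<\epsilon<1/2$ and integers $w\geq2$, $K\geq1$. Put
\[
\beta:=\frac{\gamma\epsilon}{\Delta},\qquad
h:=\left\lceil\frac{(1-\epsilon)w}{\beta}\right\rceil,\qquad
n:=(h+1)w,\qquad c:=\frac{\gamma}{32\Delta},
\]
\[
B:=2^{c\epsilon^2\ell}=L^{\epsilon\beta/32},\qquad \eta:=L^{-\beta/4}.
\]
Then $n=O(w^2/\epsilon)$ and $\beta\leq\epsilon$. \emph{Throughout the paper
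we assume that $K,n\leq B$.} It follows that $B\geq4$. Note also that
$\eta\leq B^{-16}$.

We define a directed acyclic graph on the nodes $1,\ldots,n$. The
\emph{column} of node $v$ is $v\bmod w$. Nodes $v\leq w$ are \emph{sources}
and have no parents. For $v>w$, the window $\{v-w,\ldots,v-1\}$ contains one
node from each column. The set $\pa(v)$ of parents of $v$ consists of $v-w$
and those nodes of the window whose column is adjacent in $G_w$ to the column
of $v$. Node $n$ is called the \emph{sink}.

\begin{definition}[{\bf The gadget $g$}]
Let $X:\{0,1\}^{(\Delta+3)\ell}\to\Sigma$. Encode each triple $(i,v,a)$ with
$i\in[K]$, $v\in[n]$ and $a\in\Sigma^{\pa(v)}$ as an address, by writing its
components in $\ell$-bit fields and padding with zeros. Define labels
recursively by
\[
x_{i,v}:=X\bigl(i,v,(x_{i,u})_{u\in\pa(v)}\bigr).
\]
Then $g(X):=(x_{1,n},\ldots,x_{K,n})\in\Sigma^K$.
\end{definition}

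For a uniformly random $X$, the labels are independent and uniform, and so are
the entries of $X$ that are not read in computing them. Hence $g(X)$ is
uniform, and a uniformly random $X\in g^{-1}(z)$ can be generated as follows.
Choose a uniformly random \emph{background} oracle $Y$. For each $i\in[K]$
choose a uniformly random \emph{block} $x_i=(x_{i,v})_{v<n}$, and put
$x_{i,n}:=z_i$. Call $(i,v,(x_{i,u})_{u\in\pa(v)})$ the \emph{matching
address} of $(i,v)$. Let $X$ be $x_{i,v}$ at this address, for all $i$ and
$v$, and let $X$ agree with $Y$ elsewhere. We write $O(x,z)$ for the resulting
query operator, suppressing $Y$, and $\phi_\tau(x)$ for the states of an
algorithm that uses it. Let $\Pi_{i,v}(x)$ project the address register onto
the matching address of $(i,v)$. The sink has no children, so these projectors
do not depend on $z$, and $z_i$ affects $O(x,z)$ only on the range of
$\Pi_{i,n}(x)$.

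The following is the usual bound of total influence by degree.
\begin{fact}
\label{fact:influence}
Fix $Y$ and $z$, and let $\Phi(x):=(\phi_\tau(x))_{|\tau|=T+1}$. Let $x$ be
uniform, and let $x^i$ be obtained from $x$ by resampling its $i$th block.
Then $\sum_{i=1}^K\E\norm{\Phi(x)-\Phi(x^i)}^2\leq2T$.
\end{fact}
\begin{proof}
The operator $O(x,z)$ is a sum of terms that each depend on at most one block.
So $\Phi$ is a sum of terms that each depend on at most $T$ blocks, and its
Efron-Stein decomposition~\cite[Chapter~8]{OD} has the form
$\Phi=\sum_{|I|\leq T}\Phi_I$. We have
$\E\norm{\Phi(x)-\Phi(x^i)}^2=2\sum_{I\ni i}\E\norm{\Phi_I}^2$ and
$\sum_I\E\norm{\Phi_I}^2=\E\norm{\Phi}^2=1$. Sum over $i$.
\end{proof}

\section{The lifting theorem}
\label{sec:lift}
Our main technical statement says that a qubit-limited algorithm cannot reach
the sink of a block unless its transcript depends substantially on that block.
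We express this by comparing the probability of the transcript with an
arbitrary distribution $q$ that does not depend on the block. The proof is
deferred to Section~\ref{sec:proof}.

\begin{proposition}
\label{prop:pebble}
Consider an $(S,T)$-algorithm with $S\leq(1-2\epsilon)w\ell$ and $T\leq B$.
Fix $Y$, $z$, an index $i$ and all blocks other than $x_i$. Fix numbers
$q_\sigma\geq0$ with $\sum_{|\sigma|=s}q_\sigma\leq1$ for every $s$. Let
$D(\tau,x)$ be the event that $\norm{\phi_\sigma(x)}^2\leq36\,q_\sigma$ for
all $\sigma\preceq\tau$. Then for every $t\leq T$,
\[
\E_{x_i}\sum_{|\tau|=t}\ind[D(\tau,x)]\,\norm{\Pi_{i,n}(x)\phi_\tau(x)}^2
\leq\eta^2 .
\]
\end{proposition}

\begin{theorem}
\label{thm:lift}
Let $K,n,T\leq2^{c\epsilon^2\ell}$ and $S\leq(1-2\epsilon)w\ell$. For every
$(S,T)$-algorithm $\mathcal{A}$ there is a classical randomised algorithm such
that, for every $z\in\Sigma^K$:
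\begin{enumerate}
\item it makes at most $32T+1$ queries to $z$ in expectation;
\item it outputs a transcript whose distribution is within total variation
distance $2^{-4c\epsilon\ell}$ of the transcript of $\mathcal{A}$ on a
uniformly random $X\in g^{-1}(z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The simulator draws a background $Y$ and two independent uniform families of
blocks $x$ and $x'$. Put $x^0:=x$, and for $i\in[K]$ let $x^i$ be $x$ with
$x_i$ replaced by $x'_i$. The simulator maintains a set $J$ of queried
indices, initially empty. Let $z^J$ agree with $z$ on $J$ and be zero
elsewhere. The \emph{live runs} are $0$ and the indices outside $J$, and each
live run $r$ has a vector $\psi^r$.

The simulator draws the first outcome $j$ with probability
$\norm{M_j\ket{0}}^2$ and sets every $\psi^r$ to $M_j\ket{0}$. It then repeats
the following steps $T$ times, where $\sigma$ is the current transcript.
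\begin{enumerate}
\item[(a)]
For every $i\notin J$ with
$\norm{\psi^i}\notin[\frac12\norm{\psi^0},\,2\norm{\psi^0}]$, query $z_i$ and
add $i$ to $J$. Run $i$ is no longer live.
\item[(b)]
For every live $r$, replace $\psi^r$ by $O(x^r,z^J)\psi^r$.
\item[(c)]
Draw $j$ with probability $\norm{M_{\sigma j}\psi^0}^2/\norm{\psi^0}^2$. For
every live $r$, replace $\psi^r$ by $M_{\sigma j}\psi^r$. Append $j$ to
$\sigma$.
\end{enumerate}
It outputs the final transcript.

Fix $z$. Below, $\E$ is over $Y$, $x$ and $x'$. Once these are given, the
state of the simulator is a function of the transcript, and we use the same
rules to define it for transcripts of probability zero. Let $\psi^r_\sigma$ be
the vector of a run that is live on arrival at $\sigma$, and let $J_\sigma$ be
the set $J$ after step (a) at $\sigma$. The simulator reaches $\sigma$ with
probability $\norm{\psi^0_\sigma}^2$. Let $\phi^r_\sigma:=\phi_\sigma(x^r)$ be
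the true state, computed with $O(x^r,z)$.

Call $\sigma$ \emph{accurate} if
\begin{equation}
\label{eq:accurate}
\norm{\psi^r_\sigma-\phi^r_\sigma}\leq\tfrac18\norm{\psi^0_\sigma}
\quad\mbox{for every run $r$ that is live on arrival at $\sigma$.}
\end{equation}
Call $\sigma$ \emph{good} if all its prefixes, including itself, are accurate.
Transcripts of length one are good. For $|\sigma|\leq T$, let $G^r_\sigma$ be
the indicator that $\sigma$ is good and $r\notin J_\sigma$. This indicator can
only decrease as $\sigma$ is extended.

\medskip\noindent
\emph{Live runs do not reach the sinks of unqueried blocks.}
We claim that for all $r\in\{0,\ldots,K\}$, $i\in[K]$ and $t\leq T$,
\begin{equation}
\label{eq:nosink}
\E\sum_{|\sigma|=t}G^r_\sigma\,\ind[i\notin J_\sigma]\,
\norm{\Pi_{i,n}(x^r)\phi^r_\sigma}^2\leq\eta^2 .
\end{equation}
Put $r':=i$ if $r\neq i$, and $r':=0$ if $r=i$. In both cases the $i$th block
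of $x^r$ is independent of $Y$, $x^{r'}$ and the other blocks of $x^r$ taken
together. Suppose that $G^r_\sigma=1$ and $i\notin J_\sigma$. Then both $r$
and $r'$ survive step (a) at every $\sigma'\preceq\sigma$. By
(\ref{eq:accurate}), both $\norm{\phi^r_{\sigma'}}$ and
$\norm{\phi^{r'}_{\sigma'}}$ lie between $\frac38\norm{\psi^0_{\sigma'}}$ and
$\frac{17}{8}\norm{\psi^0_{\sigma'}}$. Hence
$\norm{\phi^r_{\sigma'}}^2\leq36\norm{\phi^{r'}_{\sigma'}}^2$. Condition on
everything except the $i$th block of $x^r$, and apply
Proposition~\ref{prop:pebble} with $q_{\sigma'}:=\norm{\phi^{r'}_{\sigma'}}^2$.
This proves (\ref{eq:nosink}).

\medskip\noindent
\emph{The errors add up only linearly.}
Fix $r$. Put $e_0:=0$, and for $1\leq t\leq T$ put
\[
e_t:=\Bigl(\E\sum_{|\sigma|=t}G^r_\sigma\sum_j
\norm{\psi^r_{\sigma j}-\phi^r_{\sigma j}}^2\Bigr)^{1/2}.
\]
Writing $\tilde O:=O(x^r,z^{J_\sigma})$ and $O:=O(x^r,z)$, we have
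\[
\psi^r_{\sigma j}-\phi^r_{\sigma j}
=M_{\sigma j}\bigl[\tilde O(\psi^r_\sigma-\phi^r_\sigma)
+(\tilde O-O)\phi^r_\sigma\bigr].
\]
Summing over $j$ removes $M_{\sigma j}$ from the squared norm. The first term
in the bracket contributes at most $e_{t-1}$, by monotonicity of $G^r$. The
second satisfies
\[
\norm{(\tilde O-O)\phi^r_\sigma}^2\leq
4\sum_{i\notin J_\sigma}\norm{\Pi_{i,n}(x^r)\phi^r_\sigma}^2 .
\]
The triangle inequality and (\ref{eq:nosink}) give
$e_t\leq e_{t-1}+2\sqrt K\eta$. So, for every $r$ and $t$,
\begin{equation}
\label{eq:error}
e_t\leq e:=2T\sqrt K\,\eta .
\end{equation}

\medskip\noindent
\emph{The transcript has the right distribution.}
Suppose that $\sigma$ is good and $\sigma j$ is not. Then some $r$ has
$G^r_\sigma=1$ and
$\norm{\psi^0_{\sigma j}}^2<64\norm{\psi^r_{\sigma j}-\phi^r_{\sigma j}}^2$.
Sum over $r$ and over the length of $\sigma$. The probability $\pi$ that the
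final transcript of the simulator is not good satisfies
\[
\pi\leq64\,T(K+1)e^2\leq512B^5\eta^2\leq\eta .
\]
For any vectors $\psi$ and $\phi$ we have
$\min(\norm{\psi}^2,\norm{\phi}^2)\geq
\norm{\psi}^2-2\norm{\psi}\norm{\psi-\phi}$. By Cauchy-Schwarz and
(\ref{eq:error}),
\[
\E\sum_{|\tau|=T+1,\ \tau\ \mathrm{good}}
\min\bigl(\norm{\psi^0_\tau}^2,\norm{\phi^0_\tau}^2\bigr)\geq1-\pi-2e .
\]
The total variation distance is therefore at most
$\pi+2e\leq(1+4B^{3/2})\eta\leq\sqrt\eta=2^{-4c\epsilon\ell}$.

\medskip\noindent
\emph{Few queries are made.}
Given $Y$, $x$ and $x'$, let $W_i$ be the set of good transcripts at which
$z_i$ is queried. No member of $W_i$ is a proper prefix of another. For
$\sigma\in W_i$, the rule in step (a) and (\ref{eq:accurate}) give
$\bigl|\norm{\phi^0_\sigma}-\norm{\phi^i_\sigma}\bigr|\geq
\frac14\norm{\psi^0_\sigma}$. By (\ref{eq:consistent}) and the triangle
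inequality,
\[
\sum_{\sigma\in W_i}\norm{\psi^0_\sigma}^2
\leq16\sum_{\sigma\in W_i}\ \sum_{\tau\succeq\sigma,\ |\tau|=T+1}
\norm{\phi^0_\tau-\phi^i_\tau}^2
\leq16\norm{\Phi(x)-\Phi(x^i)}^2 .
\]
By Fact~\ref{fact:influence}, the expected number of queries made at good
transcripts is at most $32T$. The other queries contribute at most
$K\pi\leq1$. This completes the proof.
\end{proof}

The bound on $S$ in Theorem~\ref{thm:lift} cannot be raised much, as we now
show.
\begin{proposition}
\label{prop:upper}
For every $X$, a quantum query to $z=g(X)$ can be implemented exactly using at
most $n^2$ queries to $X$, at most $(w+\Delta+5)\ell$ additional qubits, and
$\poly(n,\ell)$ gates, measurements and classical operations.
\end{proposition}
\begin{proof}
The query to $z$ acts on an index register $\ket{i}$ and a target register. We
compute labels $x_{i,u}$ coherently, controlled on $i$. To \emph{discard} a
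label $x_{i,u}$, measure its register in the Hadamard basis. The outcome $b$
is uniform, and the only effect on the rest of the state is the phase
$(-1)^{b\cdot x_{i,u}}$. We keep classical strings $b_u$, initially zero, and
add each such outcome to $b_u$. The accumulated phase is then
$(-1)^{\sum_u b_u\cdot x_{i,u}}$.

Make one pass for each $v=n,n-1,\ldots,1$, in this order. In pass $v$, compute
the labels of $1,\ldots,v-1$ in turn, discarding the label of $u-w$ as soon as
the label of $u>w$ has been computed. The labels of the parents of $v$ are now
available, so we can query the matching address of $(i,v)$. If $v=n$, use the
target register as the answer register, which adds $z_i$ to it. If $v<n$,
prepare the answer register in the state $H^{\otimes\ell}\ket{b_v}$. The query
then produces the phase $(-1)^{b_v\cdot x_{i,v}}$, and we reset $b_v$ to zero.
End the pass by discarding all labels still held.

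Pass $v$ changes no $b_u$ with $u>v$, so no phase remains at the end. Pass $v$
makes $v$ queries. At any time we hold at most $w+1$ labels, one address and
one answer register.
\end{proof}

\section{Applications}
\label{sec:applications}
In this section, $C$ denotes a sufficiently large absolute constant. The
assumption $K,n\leq2^{c\epsilon^2\ell}$ remains in force.

\paragraph{Query complexity:}
For a partial Boolean function $f$, let $R(f)$ be its randomised query
complexity, and let $Q_S(f)$ be the least $T$ for which an $(S,T)$-algorithm
computes it. In both cases the error is at most $1/3$ and queries return
$\ell$-bit words.

\begin{corollary}
\label{cor:query}
Let $f$ be any nonconstant partial Boolean function on $\Sigma^K$. If
$C\ell\leq S\leq(1-2\epsilon)w\ell$, then
\[
R(f)/C\;\leq\;Q_S(f\circ g)\;\leq\;n\,R(f).
\]
On the other hand, $Q_{S'+(w+C)\ell}(f\circ g)\leq n^2\,Q_{S'}(f)$ for every
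$S'$.
\end{corollary}
\begin{proof}
The bound $nR(f)$ comes from evaluating $g$ classically, and the last
assertion from Proposition~\ref{prop:upper}. For the lower bound, let
$T=Q_S(f\circ g)$. If $T>B$ then $T>K\geq R(f)$. Otherwise run the simulator
of Theorem~\ref{thm:lift}, and stop it after $100(32T+1)$ queries. On every
valid input its error is at most $1/3+B^{-8}+0.01<0.35$. A constant number of
repetitions reduces this to $1/3$.
\end{proof}

Here are two instances, for fixed $\epsilon$, polynomially bounded $w=w(\ell)$
and $K=2^{\lfloor c\epsilon^2\ell\rfloor}$.

First let $f$ be Simon's problem~\cite{Simon} on a table of size $K$. It is
solved in polynomial time with $O(\ell)$ qubits, and $R(f)=K^{\Omega(1)}$. So
$f\circ g$ is solved in time $\poly(\ell)$ with $(w+O(1))\ell$ qubits, but
needs $2^{\Omega(\epsilon^2\ell)}$ queries with $(1-2\epsilon)w\ell$ qubits.
The oracle has $2^{O(\ell)}$ bits, so the transform of~\cite{Sen} compresses
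each intermediate state of the efficient algorithm to $O(\ell)$ qubits and a
block name, with all inner products preserved to within $2^{-\ell}$. Thus, for
large $w$, no procedure can carry on the computation efficiently in the
compressed space.

Next let $f$ be the OR of the first bits of $z_1,\ldots,z_K$. Then $f\circ g$
is a total function. With $(w+O(1))\ell$ qubits, Grover's
algorithm~\cite{Grover} computes it using $O(n^2\sqrt K)$ queries. With
$(1-2\epsilon)w\ell$ qubits it needs $\Omega(K)$ queries, so the quadratic
speedup is lost entirely.

\paragraph{The random oracle model:}
A security proof against classical queries to a random oracle does not in
general give security against quantum queries~\cite{YZ}. It does so for
qubit-limited adversaries, once the oracle is replaced by $g(X)$. Honest
classical parties pay $n$ calls to $X$ for each evaluation, and need no
qubits.

By a \emph{game} we mean a classical randomised challenger with access to a
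function $z:[K]\to\Sigma$, who exchanges a bounded number of classical
messages with an adversary and then decides whether the adversary has won. The
adversary is fixed before the oracle is drawn.

\begin{corollary}
\label{cor:games}
Let $X$ be uniformly random, and let the challenger of a game use $z=g(X)$.
Suppose that an adversary makes $T\leq2^{c\epsilon^2\ell}$ quantum queries to
$X$, holds at most $(1-2\epsilon)w\ell$ qubits at each query, and wins with
probability $\omega$. Then, for a uniformly random $z$, some computationally
unbounded classical adversary wins with probability at least
$\omega-2^{-4c\epsilon\ell}$, using at most $32T+1$ classical queries to $z$
in expectation.
\end{corollary}
\begin{proof}
Fix $z$ and the coins of the challenger. Each reply of the challenger is then
a function of the earlier messages. The adversary and the challenger together
form an $(S,T)$-algorithm with $S\leq(1-2\epsilon)w\ell$, whose transcript
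includes the messages. Apply Theorem~\ref{thm:lift} to this algorithm and this
$z$.

All runs of the simulator follow one transcript, and the simulator never
rewinds. It needs only the measurements met along that transcript, which are
determined by the adversary and the replies received so far. If several
messages are sent between two queries, it draws them one at a time from
$\psi^0$. So the simulator can play against the actual challenger. Average
over the coins and over $z$, which is uniform.
\end{proof}

For example, such an adversary finds an $i$ for which $g(X)_i$ starts with $m$
zeros with probability at most $(32T+2)2^{-m}+2^{-4c\epsilon\ell}$.

\paragraph{Certifying a number of qubits:}
We use the following theorem of Yamakawa and Zhandry~\cite[Section~6]{YZ}.
\begin{fact}
\label{fact:yz}
Let $\lambda$ be a security parameter. Relative to a random function with
inputs and outputs of length $\poly(\lambda)$, there are a quantum polynomial
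time prover and a classical polynomial time verifier with the following
properties. The prover outputs one classical string, which the verifier
accepts except with negligible probability. Every oracle-independent prover
making polynomially many classical queries is accepted with negligible
probability, whatever its running time.
\end{fact}

\begin{corollary}
For every fixed $0<\epsilon<1/2$ there is a polynomial $\ell(\lambda)$ such
that the following holds for every polynomial $w(\lambda)\geq2$. Relative to a
random oracle with $O(\ell)$-bit inputs, there is a non-interactive classical
proof, checkable by a classical polynomial time verifier, such that:
\begin{enumerate}
\item a quantum polynomial time prover with $(w+C)\ell$ qubits is accepted
except with negligible probability;
\item every oracle-independent prover with at most $(1-2\epsilon)w\ell$
qubits, unlimited classical memory and polynomially many quantum queries is
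accepted with negligible probability.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $\ell\geq\lambda$ so that the random function of Fact~\ref{fact:yz} has
at most $2^{c\epsilon^2\ell}$ inputs, and so that its output length and the
space of the honest prover are at most $\ell$. Use $g(X)$, with its words
truncated, as this function. Proposition~\ref{prop:upper} gives the first
assertion. Suppose that a prover as in the second assertion succeeds with
probability $1/p(\lambda)$ infinitely often, for a polynomial $p$. Stop the
classical adversary of Corollary~\ref{cor:games} after $2p(\lambda)(32T+1)$
queries. It still succeeds infinitely often with probability at least
$1/(2p(\lambda))-2^{-4c\epsilon\ell}$, contradicting Fact~\ref{fact:yz}.
\end{proof}

\section{Proof of Proposition~\ref{prop:pebble}}
\label{sec:proof}
We drop the index $i$, and write $\Pi_v$ for $\Pi_{i,v}(x)$, $O$ for $O(x,z)$,
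and $\Pi_F:=\sum_{v\in F}\Pi_v$ for a set $F$ of nodes. The plan is to trace a
query to the sink backwards in time for $h$ steps. We arrive at a moment after
which many labels appear in addresses without first being supplied by the
oracle. Each of them must be stored in the qubits or guessed. We need one
lemma to count these labels, and another to bound the chance of guessing them.

For a set $P$ of nodes, let $\partial P$ be the set of nodes outside $P$ that
are parents of nodes in $P$.
\begin{lemma}
\label{lem:frontier}
If $P$ contains no source, then
$|\partial P|\geq\min\{(1-\epsilon)w,\ \beta|P|\}$.
\end{lemma}
\begin{proof}
Let $m_a$ be the number of nodes of $P$ in column $a$, and put
$U_k:=\{a:m_a\geq k\}$. If $v$ is the smallest node of $P$ in its column, then
$v-w\in\partial P$. Thus $|\partial P|\geq|U_1|$, and we may assume that
$|U_1|\leq(1-\epsilon)w$.

Let $a$ and $b$ be adjacent in $G_w$. Distinct nodes of $P$ in column $a$ have
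distinct parents in column $b$. So column $b$ contains at least $m_a-m_b$
nodes of $\partial P$. Sum over all ordered adjacent pairs with $m_a>m_b$. By
Fact~\ref{fact:expander},
\[
\Delta|\partial P|\geq\sum_{\{a,b\}\in E(G_w)}|m_a-m_b|
=\sum_{k\geq1}|E(U_k,\mathbb{Z}_w\setminus U_k)|
\geq\gamma\epsilon\sum_{k\geq1}|U_k|=\gamma\epsilon|P| . \qedhere
\]
\end{proof}

For a node $u$ and $b\in\Sigma$, let $\Gamma_u(b)$ project onto the addresses
$(i,v,a)$ with $u\in\pa(v)$ and $a_u=b$. These projectors commute, and
$\sum_b\Gamma_u(b)\leq I$ for each $u$. We introduce a symbol
$\bot\notin\Sigma$. For a tuple $y$ indexed by nodes, let $y^{u\to\bot}$ be
$y$ with $y_u$ replaced by $\bot$.

\begin{lemma}
\label{lem:guess}
Let $F$ be a set of nodes and let $1\leq s_0\leq t\leq T$. For
$s_0\leq s\leq t$ and $y\in(\Sigma\cup\{\bot\})^F$, let $A_s(y)$ be an
operator of norm at most $1$. Suppose that each $u\in F$ has a deadline
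$d_u\in[s_0,t]$ such that, for all $y$ with $y_u\in\Sigma$,
\begin{enumerate}
\item[(i)]
$\bigl(A_s(y)-A_s(y^{u\to\bot})\bigr)\bigl(I-\Gamma_u(y_u)\bigr)=0$ for all
$s\leq d_u$;
\item[(ii)]
$A_{d_u}(y^{u\to\bot})=0$.
\end{enumerate}
Fix a transcript $\sigma$ of length $s_0$. For $\tau\succeq\sigma$ of length
$t$, put
\[
C_\tau(y):=A_t(y)M_{\tau_{\leq t}}A_{t-1}(y)\cdots
M_{\tau_{\leq s_0+1}}A_{s_0}(y).
\]
Then for every unit vector $\xi$,
\[
\sum_{y\in\Sigma^F}\sum_\tau\norm{C_\tau(y)\xi}^2\leq(2T)^{2|F|}.
\]
\end{lemma}
\begin{proof}
Fix $u\in F$. Replace $y_u$ by $\bot$ in the factors $A_{s_0},A_{s_0+1},
\ldots,A_{d_u}$, one factor at a time. By (ii), the product is zero at the
end. So $C_\tau(y)$ is a telescoping sum over a time $s_u\in[s_0,d_u]$. In the
term indexed by $s_u$, the factors before time $s_u$ use $\bot$ in place of
$y_u$, the factor at time $s_u$ is the difference between using $y_u$ and
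using $\bot$, and the later factors use $y_u$. Conditions (i) and (ii) hold
also when other coordinates equal $\bot$, so we can do this for each $u\in F$
in turn.

This writes $C_\tau(y)$ as a sum of at most $T^{|F|}$ products, indexed by
$(s_u)_{u\in F}$. The factor at time $s$ is an iterated difference in the
coordinates $u$ with $s_u=s$. By (i), it is unchanged if we multiply it on the
right by $\prod_{u:s_u=s}\Gamma_u(y_u)$. Insert these projectors and then
expand the differences. We obtain at most $(2T)^{|F|}$ signed products, with
an index set that does not depend on $y$ or $\tau$. In each product the factor
at time $s$ has the form
\[
A_s(y')\prod_{u:s_u=s}\Gamma_u(y_u),
\]
where $y'$ depends only on those $y_u$ with $s_u\leq s$.

Such a product is the Kraus operator, for the outcome $(y,\tau)$, of a trace
non-increasing process. At time $s_u$ this process learns $y_u$ by measuring
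$\{\Gamma_u(b)\}_b$, and each of its operations depends only on outcomes
already obtained. Hence the squared norms of the product applied to $\xi$ sum
to at most $1$ over $(y,\tau)$. The triangle inequality over the
$(2T)^{|F|}$ products proves the lemma.
\end{proof}

We now carry out the backward expansion. A \emph{history} of depth $k$,
$1\leq k\leq h$, is a sequence $H=((v_1,t_1),\ldots,(v_k,t_k))$ such that
\[
(v_1,t_1)=(n,t),\qquad t_1>\cdots>t_k\geq1,\qquad v_{j+1}\in F_j
\ \mbox{ for } j<k,
\]
where $F_j:=\partial\{v_1,\ldots,v_j\}$. There are at most $(nT)^{k-1}$
histories of depth $k$. The nodes $v_j$ are distinct. None of them is a
source, because $v_j\geq n-(j-1)w>w$. So Lemma~\ref{lem:frontier} gives
\begin{equation}
\label{eq:frontier}
|F_k|\geq\beta k\ \mbox{ for } k<h,\qquad |F_h|\geq(1-\epsilon)w .
\end{equation}
To a history we attach the operators
\[
A_s:=\begin{cases}
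O\,\Pi_{v_j} & \mbox{if } s=t_j,\\
O\,(I-\Pi_{F_j}) & \mbox{if } t_{j+1}<s<t_j,\ \ j<k,\\
O\,(I-\Pi_{F_k}) & \mbox{if } s<t_k,
\end{cases}
\]
and, for each transcript $\tau$ of length $t$, the two vectors
\begin{align*}
V_\tau(H)&:=A_tM_{\tau_{\leq t}}A_{t-1}\cdots
M_{\tau_{\leq t_k+1}}A_{t_k}\,\phi_{\tau_{\leq t_k}},\\
V^\circ_\tau(H)&:=A_tM_{\tau_{\leq t}}A_{t-1}\cdots
M_{\tau_{\leq2}}A_1\,\phi_{\tau_{\leq1}} .
\end{align*}
The state $\phi_{\tau_{\leq t_k}}$ is produced by the queries at times
$t_k-1,\ldots,1$. Go through these queries in that order, writing each as
$O=O(I-\Pi_{F_k})+\sum_{v\in F_k}O\Pi_v$, and stop expanding a term as soon as
it contains some $O\Pi_v$. For $k<h$ this gives
\[
V_\tau(H)=V^\circ_\tau(H)+\sum_{s<t_k}\sum_{v\in F_k}V_\tau(H,(v,s)).
\]
The only history of depth one has $V_\tau(H)=O\Pi_n\phi_\tau$. Therefore
\begin{equation}
\label{eq:expansion}
O\,\Pi_n\phi_\tau=\sum_{H\ \mathrm{of\ depth}\ <h}V^\circ_\tau(H)
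+\sum_{H\ \mathrm{of\ depth}\ h}V_\tau(H).
\end{equation}

Fix a history $H$ of depth $k$ and put $F:=F_k$. Fix the labels outside $F$,
and regard each $A_s$ as a function of the labels $y$ of the nodes in $F$. We
extend it to tuples containing $\bot$ as follows. A node with a parent
labelled $\bot$ has no matching address, and its projector is zero. At the
matching address of a node labelled $\bot$, the oracle returns zero.

We check the hypotheses of Lemma~\ref{lem:guess}. For $u\in F$, let $j(u)$ be
the least $j$ with $u\in\pa(v_j)$, and put $d_u:=t_{j(u)}$. Condition (ii)
holds because $\Pi_{v_{j(u)}}=0$ when $y_u=\bot$. For condition (i), let
$s\leq d_u$. Then $A_s$ is either $O\Pi_{v_j}$, where $v_j\neq u$, or
$O(I-\Pi_{F_j})$ with $j\geq j(u)$, where $u\in F_j$. In both cases $A_s$
vanishes on the matching address of $u$, so it never returns $y_u$ as an
answer. It thus depends on $y_u$ only through the test of whether an address
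$(i,v,a)$ with $u\in\pa(v)$ is matching. Outside the range of $\Gamma_u(y_u)$,
this test fails both for $y$ and for $y^{u\to\bot}$. Since $A_s$ is block
diagonal in the address, (i) follows.

Put $\rho:=2T/\sqrt L$, so that $\rho\leq B^2/\sqrt L\leq1$. The vectors
$\phi_{\tau_{\leq1}}$ do not depend on $x$, and their squared norms sum to
$1$. Apply Lemma~\ref{lem:guess} with $s_0=1$ and average over the $L^{|F|}$
values of $y$. This gives
\begin{equation}
\label{eq:closed}
\E_{x_i}\sum_{|\tau|=t}\norm{V^\circ_\tau(H)}^2\leq\rho^{2|F_k|}.
\end{equation}
For a history of depth $h$, apply the lemma with $s_0=t_h$. Here
$V_\tau(H)=C_\tau\phi_\sigma(x)$, where $\sigma=\tau_{\leq t_h}$. The vector
$\phi_\sigma(x)$ may depend on $y$. However, on the event $D(\tau,x)$ we have
$\norm{V_\tau(H)}^2\leq36\,q_\sigma\norm{C_\tau}_F^2$, and $q_\sigma$ does not
depend on $y$. Sum the conclusion of the lemma over an orthonormal basis of
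$2^S$ vectors $\xi$, average over $y$, and use $\sum_\sigma q_\sigma\leq1$. We
obtain
\begin{equation}
\label{eq:open}
\E_{x_i}\sum_{|\tau|=t}\ind[D(\tau,x)]\,\norm{V_\tau(H)}^2
\leq36\cdot2^S\rho^{2|F_h|}.
\end{equation}
This is the only place where the number of qubits enters.

Now combine (\ref{eq:frontier})--(\ref{eq:open}) by the triangle inequality.
Since $O$ is unitary,
\[
\Bigl(\E_{x_i}\sum_{|\tau|=t}\ind[D(\tau,x)]\,
\norm{\Pi_n\phi_\tau}^2\Bigr)^{1/2}
\leq\sum_{k=1}^{h-1}(nT)^{k-1}\rho^{\beta k}
+6\,(nT)^{h-1}\,2^{S/2}\rho^{(1-\epsilon)w}.
\]
We have $nT\rho^\beta\leq B^4L^{-\beta/2}=B^4\eta^2\leq\eta\leq1/2$. So the
sum over $k$ is at most $2\eta/(nT)\leq\eta/2$. For the last term, use
$h-1\leq w/\beta$ and $S\leq(1-2\epsilon)w\ell$ to bound it by
\[
6\,B^{2w/\beta}\,L^{(1-2\epsilon)w/2}\,B^{2w}L^{-(1-\epsilon)w/2}
\leq6\,B^{4w/\beta}L^{-\epsilon w/2}
=6\,L^{-3\epsilon w/8}\leq6\eta^2\leq\eta/2 .
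\]
The total is at most $\eta$, which proves Proposition~\ref{prop:pebble}.
\hfill$\Box$

\end{document}
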